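Claude

*Autonomous unpublished manuscript*

LETTER

# A Direct Proof of Consistency for the Variance Correction in Expectation-Propagation Detection

**SUMMARY** Oba and Takeuchi corrected expectation propagation (EP) with a residual-based estimator of the mean-square error before denoising. They deduced its consistency from a general state-evolution theorem. This letter proves their result without citing state evolution, using one Gram–Schmidt expansion and an induction on three limits. Almost sure consistency is obtained for every i.i.d. signal with zero mean and unit variance, and for normalized right-unitarily invariant sensing matrices whose spectrum converges and stays bounded. If the limiting spectrum is not a point mass, convergence of the normalized trace can replace boundedness. Consistency then holds in probability, and almost surely under a mild growth condition.

**key words:** *compressed sensing, expectation propagation, variance correction, consistent estimator, Haar matrix*

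## 1. Introduction

Expectation propagation (EP), the Bayes-optimal form of orthogonal or vector approximate message-passing (OAMP/VAMP) [1]–[3], alternates between a linear filter and a denoiser. The denoiser needs the mean-square error (MSE) of its input. Oba and Takeuchi [4] estimated this MSE from a residual and proved that the estimator is consistent in the large system limit [4, Theorem 1].

Their proof is a trace computation on top of the state evolution (SE) theorem [3, Theorem 4], which carries the difficulty. The proof of that theorem tracks the correlations between all iterations and bounds their Gram matrices from below. It also uses Stein's lemma and a strong law for dependent variables. It assumes a non-Gaussian prior with more than two moments and bounded posterior variance, although the statement in [4] has no such conditions.

The idea of this letter is to test the errors against Gaussian vectors, not against earlier errors. Two Gaussian matrices, one for each module, nearly span all the errors. An error orthogonal to one matrix is therefore a combination of the columns of the other. Only the norm of the coefficient vector matters, so the coefficients need not be computed, converge, or be non-degenerate.

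The closest method is the representation of a Haar matrix by Gaussian vectors in Lu's Householder Dice [5], a constructive form of the conditioning technique [2], [3], [6], [7]. Çakmak et al. [8] combined it with a two-time SE to obtain a finite-sample analysis of a much more general OAMP, with variances supplied by SE. Lemma 2 below is a version of this representation. Li and Wei [9] and Reeves [10] gave related couplings for Gaussian matrices, and we treat a vanishing Gram–Schmidt residual as in [10].

In other related work, Fletcher et al. [11] proved SE for VAMP with data-dependent parameters and uniformly Lipschitz denoisers. Our use of Wasserstein convergence follows Fan [12]. The error recursion is taken from [3], and the algebra in (20) is that of [4].

The contribution is a short, self-contained proof of the consistency theorem for bounded spectra (Theorem 1). It needs none of the four ingredients of [3] listed above and none of the extra conditions on the prior. Section 4, which is not needed for Theorem 1, also admits diverging singular values, except when the limiting spectrum is a point mass.

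For arrays with $N$ rows, we write $\langle\mathbf a,\mathbf b\rangle=N^{-1}\mathbf a^{\mathrm H}\mathbf b$ and $\|\mathbf a\|_N=N^{-1/2}\|\mathbf a\|$. The relation $\mathbf a\approx\mathbf b$ means $\|\mathbf a-\mathbf b\|_N\to0$. Products, quotients, and scalar functions of vectors act element-wise. The circularly symmetric Gaussian law is denoted by $\mathcal{CN}$, and $\|\mathbf A\|$ is the spectral norm.

## 2. Mathematical Model

Consider the observations

$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\qquad \mathbf w\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_M),\tag{1}$$

where $\sigma^2>0$, and where $\mathbf A\in\mathbb C^{M\times N}$, $\mathbf x$, and $\mathbf w$ are independent. All limits are taken as $N\to\infty$ with $\delta=M/N$ fixed. Let $\mathbf s\in\mathbb R^N$ list the singular values of $\mathbf A$, padded with zeros if $M<N$.

**Assumption 1:** The elements of $\mathbf x$ are the first $N$ terms of an i.i.d. sequence distributed as $X$, with $\mathbb E[X]=0$ and $\mathbb E|X|^2=1$.

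**Assumption 2:** $\mathbf A$ is right-unitarily invariant. Almost surely, the empirical distribution of $\mathbf s$ converges weakly to the law of a bounded random variable $S$, and $\|\mathbf s\|_N^2\to\mathbb E[S^2]=1$.

These are the assumptions of [4], whose proof uses the unit first moment in the trace form just stated. In Sect. 3 we read the compact support in [4] as saying that no singular value escapes to infinity:

$$\limsup_{N\to\infty}\|\mathbf A\|<\infty\quad\text{almost surely}.\tag{2}$$

Weaker readings are treated in Sect. 4.

## 3. Expectation Propagation

### 3.1 Variance Correction

For $v,\tau>0$, $u\in\mathbb C$, and $H\sim\mathcal{CN}(0,\tau)$ independent of $X$, define

$$\frac1{\Gamma(v)}=\mathbb E\left[\frac{S^2}{\sigma^2+vS^2}\right],\tag{3}$$

$$\eta(u,\tau)=\frac{\mathbb E[Xe^{-|u-X|^2/\tau}]}{\mathbb E[e^{-|u-X|^2/\tau}]},\qquad \mathrm{mmse}(\tau)=\mathbb E|\eta(X+H,\tau)-X|^2.\tag{4}$$

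We abbreviate the messages $\bar v_{B\to A,t}$ and $\hat v_{A\to B,t}$ of [4] to $v_t$ and $\hat v_t$. The corrected EP starts from $\mathbf x_{B\to A,0}=\mathbf 0$ and $v_0=1$. Module A sets $\bar\gamma_t=\Gamma(v_t)$ and computes

$$\mathbf x_{A\to B,t}(\gamma)=\mathbf x_{B\to A,t}+\gamma\mathbf A^{\mathrm H}(\sigma^2\mathbf I_M+v_t\mathbf A\mathbf A^{\mathrm H})^{-1}(\mathbf y-\mathbf A\mathbf x_{B\to A,t}),\tag{5}$$

$$\hat v_t=\frac1M\|\mathbf y-\mathbf A\mathbf x_{A\to B,t}(\gamma)\|^2.\tag{6}$$

The parameter $\gamma$ in (6) solves the quadratic equation [4, Eq. (14)],

$$\frac{\gamma^2}{\delta v_t}\left(1-\frac{\sigma^2}{\bar\gamma_t}\right)-\frac{2\gamma}{\delta}+\sigma^2+\frac{v_t}{\delta}=\bar\gamma_t-v_t.\tag{7}$$

Module B returns

$$\begin{aligned}\frac1{v_{t+1}}&=\frac1{\mathrm{mmse}(\hat v_t)}-\frac1{\hat v_t},\\ \mathbf x_{B\to A,t+1}&=v_{t+1}\left(\frac{\eta(\mathbf x_{A\to B,t}(\bar\gamma_t),\hat v_t)}{\mathrm{mmse}(\hat v_t)}-\frac{\mathbf x_{A\to B,t}(\bar\gamma_t)}{\hat v_t}\right).\end{aligned}\tag{8}$$

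If $\hat v_t=0$, module B uses the value $1$ instead. Theorem 1 shows that this does not occur for large $N$.

**Lemma 1:** The functions $\eta$, $\mathrm{mmse}$, and $\Gamma$ are continuous and satisfy

$$|\eta(u,\tau)-u|^2\le1+|u|^2,\qquad 0<\mathrm{mmse}(\tau)<\tau,\qquad \Gamma(v)\ge\sigma^2+v.$$

Equation (7) has two real roots, each continuous in $v_t$.

*Proof:* The weight in (4) is a decreasing function of $|X-u|^2$, so the two are negatively correlated. Hence the posterior mean of $|X-u|^2$ is at most its prior mean $1+|u|^2$, and Jensen's inequality gives the first bound. (Linear growth of $\eta$ is well known; see, e.g., [13].) Continuity follows from dominated convergence.

The MMSE is positive because the posterior has the same support as the non-constant $X$. It is at most the error $\tau/(1+\tau)$ of the best linear estimator.

The bound on $\Gamma$ is Jensen's inequality in $S^2$. It makes the leading coefficient of (7) positive. At $\gamma=v_t$, the left side of (7) equals $\sigma^2-v_t\sigma^2/(\delta\bar\gamma_t)$, which is smaller than the right side. Thus there are two distinct real roots. □

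Fix a last iteration $T$. We may prescribe in advance whether each iteration takes the smaller or the larger root. There are only $2^{T+1}$ prescriptions and all will give the same limits, so every rule for choosing roots is covered.

### 3.2 Gaussian Representation of the Errors

By invariance, we can write the singular-value decomposition $\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf V^{\mathrm H}$ with $\mathbf V$ Haar-distributed and independent of $(\mathbf U,\boldsymbol\Sigma,\mathbf x,\mathbf w)$. Here and below, the probability space is enlarged when needed. Truncate $\mathbf U^{\mathrm H}\mathbf w$, or pad it with independent noise, to obtain $\tilde{\mathbf w}\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_N)$, which is independent of $\mathbf s$.

Define the errors and their rotations by

$$\mathbf q_t=\mathbf x_{B\to A,t}-\mathbf x,\quad \mathbf h_t=\mathbf x_{A\to B,t}(\bar\gamma_t)-\mathbf x,\quad \mathbf b_t=\mathbf V^{\mathrm H}\mathbf q_t,\quad \mathbf m_t=\mathbf V^{\mathrm H}\mathbf h_t.$$

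With $\boldsymbol\xi_t=\sigma^2+v_t\mathbf s^2$, equations (5), (6), and (8) become

$$\mathbf m_t=\mathbf b_t+\bar\gamma_t\,\mathbf s\,\mathbf r_t/\boldsymbol\xi_t,\qquad \mathbf r_t=\tilde{\mathbf w}-\mathbf s\,\mathbf b_t,\tag{9}$$

$$\delta\hat v_t=\|(1-\gamma\mathbf s^2/\boldsymbol\xi_t)\,\mathbf r_t\|_N^2+\frac{\|\mathbf w\|^2-\|\tilde{\mathbf w}\|^2}{N},\tag{10}$$

$$\mathbf q_{t+1}=v_{t+1}\left(\frac{\eta(\mathbf x+\mathbf h_t,\hat v_t)-\mathbf x}{\mathrm{mmse}(\hat v_t)}-\frac{\mathbf h_t}{\hat v_t}\right),\qquad \mathbf q_0=-\mathbf x.\tag{11}$$

The last term of (10) accounts for the truncation or padding.

**Lemma 2:** There are $N\times(T+1)$ matrices $\mathbf G_A$ and $\mathbf G_B$ with i.i.d. $\mathcal{CN}(0,1)$ elements, independent of each other and of $(\mathbf x,\mathbf s,\tilde{\mathbf w})$, such that almost surely

$$\bigl\|\mathbf u-\mathbf V\mathbf G_A\langle\mathbf G_A,\mathbf V^{\mathrm H}\mathbf u\rangle-\mathbf G_B\langle\mathbf G_B,\mathbf u\rangle\bigr\|_N=o(1)\,\|\mathbf u\|_N\tag{12}$$

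for every $\mathbf u\in\{\mathbf q_t,\mathbf h_t:t\le T\}$.

*Proof:* Let $N\ge2T+2$. Apply the Gram–Schmidt process for $\langle\cdot,\cdot\rangle$ to $\mathbf q_0,\mathbf h_0,\dots,\mathbf q_T,\mathbf h_T$. Call the result $\mathbf e_0,\dots,\mathbf e_{2T+1}$, and let $\mathbf f_k=\mathbf V^{\mathrm H}\mathbf e_k$. If the residual in step $k$ vanishes, use a fixed rule to pick a normalized $\mathbf e_k$ ($k$ even) or $\mathbf f_k$ ($k$ odd) orthogonal to its predecessors. Then

$$\mathbf b_t=\sum_{k\le2t}\mathbf f_k\langle\mathbf e_k,\mathbf q_t\rangle,\qquad \mathbf h_t=\sum_{k\le2t+1}\mathbf e_k\langle\mathbf f_k,\mathbf m_t\rangle.\tag{13}$$

Take auxiliary vectors $\boldsymbol\zeta_k\sim\mathcal{CN}(\mathbf 0,\mathbf I_N)$, independent of each other and of everything else. Let $\mathcal F_k$ be generated by $(\mathbf x,\mathbf s,\mathbf w,\tilde{\mathbf w})$ and $(\mathbf e_j,\mathbf f_j,\boldsymbol\zeta_j)_{j<k}$. By (9)–(11) and (13), $\mathcal F_{2t}$ determines $\mathbf q_t$ and $\mathbf e_{2t}$, while $\mathcal F_{2t+1}$ determines $\hat v_t$, $\mathbf m_t$, and $\mathbf f_{2t+1}$. Each step thus reveals the image of one known vector under $\mathbf V^{\mathrm H}$ or $\mathbf V$.

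Given $\mathcal F_k$, the matrix $\mathbf V$ is uniform on the unitary matrices with $\mathbf V\mathbf f_j=\mathbf e_j$ for all $j<k$. This follows by induction. For even $k$, left multiplication by a unitary matrix fixing $\mathbf e_0,\dots,\mathbf e_k$ preserves both the conditional law and the new observation $\mathbf f_k$. These multiplications act transitively on the matrices that remain possible. For odd $k$, use right multiplications fixing $\mathbf f_0,\dots,\mathbf f_k$.

Let $k$ be even, and let $\mathbf P$ be the orthogonal projection onto the span of $\mathbf f_0,\dots,\mathbf f_{k-1}$. Given $\mathcal F_k$, the vector $\mathbf f_k$ is uniform among the normalized vectors orthogonal to this span. Set

$$\mathbf g_k=\mathbf P\boldsymbol\zeta_k+\|\boldsymbol\zeta_k-\mathbf P\boldsymbol\zeta_k\|_N\,\mathbf f_k.\tag{14}$$

This replaces the uniform direction of $\boldsymbol\zeta_k-\mathbf P\boldsymbol\zeta_k$ with an independent uniform direction. Hence $\mathbf g_k$ is standard Gaussian and independent of $\mathcal F_k$. Since $\mathbf P$ has fixed rank, chi-square tail bounds and the Borel–Cantelli lemma give $\mathbf g_k\approx\mathbf f_k$ almost surely. For odd $k$, the same construction with $\mathbf e$ in place of $\mathbf f$ gives $\mathbf g_k\approx\mathbf e_k$.

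Each $\mathbf g_k$ is $\mathcal F_{k+1}$-measurable, so these vectors are independent of each other and of $\mathcal F_0$. Let $\mathbf G_A=(\mathbf g_0,\mathbf g_2,\dots)$ and $\mathbf G_B=(\mathbf g_1,\mathbf g_3,\dots)$. In the identity $\mathbf u=\sum_k\mathbf e_k\langle\mathbf e_k,\mathbf u\rangle$, replace $\mathbf e_k$ with $\mathbf V\mathbf g_k$ for even $k$ and with $\mathbf g_k$ for odd $k$. This gives (12). □

### 3.3 Consistency

For an array $\mathbf Y$ with $N$ rows and a fixed number of columns, write $\mathbf Y\Rightarrow Y$ if the empirical law of its rows converges weakly to the law of $Y$ and their mean squared norm converges to $\mathbb E\|Y\|^2<\infty$. This is equivalent to weak convergence with uniformly integrable squared norms, and to convergence in the quadratic Wasserstein distance [14, Definition 6.8 and Theorem 6.9]. Three rules follow at once.

- Inner products of columns converge to the corresponding expectations.
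- A column $\mathbf a$ may be replaced with any $\mathbf a'\approx\mathbf a$.
- A column $\phi(\mathbf Y,\theta_N)$ may be appended, with limit $\phi(Y,\theta)$, if $\theta_N\to\theta$, $\phi$ is continuous, and $|\phi|\le C(1+\|\text{row}\|)$ on the rows that occur.

Let $W\sim\mathcal{CN}(0,\sigma^2)$, and let $Z=(Z_0,\dots,Z_T)$ be a standard complex Gaussian row vector, with $X,S,W,Z$ independent. Almost surely,

$$(\mathbf s,\tilde{\mathbf w},\mathbf G_A)\Rightarrow(S,W,Z),\qquad(\mathbf x,\mathbf G_B)\Rightarrow(X,Z),\qquad N^{-1}\|\mathbf w\|^2\to\delta\sigma^2.\tag{15}$$

Indeed, the rows are independent given $\mathbf s$. Weak convergence follows from Hoeffding's inequality and the Borel–Cantelli lemma, applied to a countable convergence-determining family of bounded continuous functions. The second moments converge by Assumption 2, the strong law for $\mathbf x$, and chi-square tail bounds.

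**Theorem 1** ([4, Theorem 1])**:** Suppose that Assumptions 1 and 2 and condition (2) hold, and that $\gamma$ solves (7) in every iteration. Then, for every $t$, there is a deterministic $\tau_t>0$ such that almost surely

$$\hat v_t\to\tau_t,\qquad \frac1N\|\mathbf x-\mathbf x_{A\to B,t}(\bar\gamma_t)\|^2\to\tau_t.\tag{16}$$

*Proof:* Fix an outcome for which (2), (12), and (15) hold. The rest of the argument is deterministic. We prove by induction that, for a constant $v>0$ that depends on $t$ but not on the outcome,

$$v_t\to v,\qquad\|\mathbf q_t\|_N^2\to v,\qquad\langle\mathbf G_B,\mathbf q_t\rangle\to\mathbf 0.\tag{17}$$

For $t=0$, this follows from (15) with $v=1$. Assume (17) for some $t\le T$. Put $\bar\gamma=\Gamma(v)$ and $\tau=\bar\gamma-v>0$. By Lemma 1, $\bar\gamma_t\to\bar\gamma$, and the chosen root has a limit, which we also call $\gamma$.

*Module A.* By (12) and (17), $\mathbf b_t\approx\mathbf G_A\langle\mathbf G_A,\mathbf b_t\rangle$. The coefficient vector is bounded, so every subsequence has a further subsequence along which it tends to some $\mathbf c$. The limits (18)–(20) below do not depend on $\mathbf c$, and therefore hold along the whole sequence.

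By (2), (9), and (15),

$$(\mathbf s,\tilde{\mathbf w},\mathbf G_A,\mathbf b_t,\mathbf r_t,\mathbf m_t)\Rightarrow(S,W,Z,B,R,L),$$

where

$$B=Z\mathbf c,\qquad R=W-SB,\qquad L=B+\bar\gamma SR/\Xi,\qquad\Xi=\sigma^2+vS^2.$$

Since $\|\mathbf b_t\|=\|\mathbf q_t\|$, we have $\mathbb E|B|^2=v$ and thus $\mathbb E[|R|^2\mid S]=\Xi$. Definition (3) gives

$$\langle\mathbf G_A,\mathbf m_t\rangle\to\mathbb E[Z^{\mathrm H}L]=\bigl(1-\bar\gamma\,\mathbb E[S^2/\Xi]\bigr)\mathbf c=\mathbf 0.\tag{18}$$

In particular, $L$ is orthogonal to $B$, so

$$\|\mathbf h_t\|_N^2=\|\mathbf m_t\|_N^2\to\mathbb E|L-B|^2-\mathbb E|B|^2=\bar\gamma^2\,\mathbb E[S^2/\Xi]-v=\tau.\tag{19}$$

Next, $vS^4/\Xi=S^2-\sigma^2S^2/\Xi$ has mean $1-\sigma^2/\bar\gamma$. Hence (10) and (7) give

$$\begin{aligned}\delta\hat v_t&\to\mathbb E\bigl[(1-\gamma S^2/\Xi)^2\,\Xi\bigr]+(\delta-1)\sigma^2\\&=\delta\sigma^2+v-2\gamma+\frac{\gamma^2}{v}\left(1-\frac{\sigma^2}{\bar\gamma}\right)=\delta\tau.\end{aligned}\tag{20}$$

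This proves (16) with $\tau_t=\tau$.

*Module B.* Put $\varepsilon=\mathrm{mmse}(\tau)$. By (20) and Lemma 1, $v_{t+1}\to v'=(1/\varepsilon-1/\tau)^{-1}>0$. By (12), (18), and (19), $\mathbf h_t\approx\mathbf G_B\langle\mathbf G_B,\mathbf h_t\rangle$. As before, we may assume that the coefficient vector has a limit $\mathbf d$, and (19) gives $\|\mathbf d\|^2=\tau$. Since $\eta$ is continuous with linear growth, (11) and (15) yield

$$(\mathbf x,\mathbf G_B,\mathbf h_t,\mathbf q_{t+1})\Rightarrow(X,Z,H,Q),$$

where

$$H=Z\mathbf d,\qquad Q=v'\left(\frac\Delta\varepsilon-\frac H\tau\right),\qquad\Delta=\eta(X+H,\tau)-X.$$

Here $H\sim\mathcal{CN}(0,\tau)$ is independent of $X$. The difference $H-\Delta$ is a square-integrable function of $X+H$, so it is orthogonal to the MMSE error $\Delta$. This gives the identity $\mathbb E[H^*\Delta]=\mathbb E|\Delta|^2=\varepsilon$, known from [1]. Therefore

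$$\mathbb E[H^*Q]=0,\qquad\mathbb E|Q|^2=v'^2\left(\frac1\varepsilon-\frac2\tau+\frac1\tau\right)=v'.\tag{21}$$

Finally, the centered Gaussian vector $Z-H\mathbf d^{\mathrm H}/\tau$ is independent of $(X,H)$, and hence of $Q$. Thus $\mathbb E[Z^{\mathrm H}Q]=\mathbf d\,\mathbb E[H^*Q]/\tau=\mathbf 0$. This proves (17) for $t+1$. □

## 4. Diverging Singular Values

Some control of large singular values is necessary, because weak convergence of the spectrum alone does not imply consistency. Changing one singular value to $N$ leaves the weak limit unchanged. Yet it makes (10) of order $N$ at $t=0$, since each element of $\mathbf b_0$ is asymptotically $\mathcal{CN}(0,1)$ and $\gamma=v_0$ is not a root of (7). The trace condition in Assumption 2 excludes this example, and it suffices when $S$ is not constant.

**Theorem 2:** Suppose that Assumptions 1 and 2 hold, that $\gamma$ solves (7) in every iteration, and that $S$ is not constant. Then (16) holds in probability. It holds almost surely if $\|\mathbf A\|^2=o(N/\log N)$ almost surely.

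*Proof:* We begin with the almost sure statement. For even $k$, with $\mathbf P$ as in (14), we have almost surely

$$\mathbf s\,(\mathbf P\boldsymbol\zeta_k)\approx\mathbf 0,\qquad\|\mathbf s\,\mathbf g_k\|_N^2-\|\mathbf s\|_N^2\to0.\tag{22}$$

The first limit follows from $\|\mathbf P\boldsymbol\zeta_k\|^2=O(\log N)$. For the second, condition on $\mathbf s$ with $\|\mathbf s\|_N^2\le2$. Bernstein's inequality bounds the probability of a deviation above $a>0$ by $2\exp(-C_aN/\|\mathbf A\|^2)$ with $C_a>0$, so the Borel–Cantelli lemma applies. By (22), $\mathbf s\,\mathbf f_k\approx\mathbf s\,\mathbf g_k$, and the column $\mathbf s\,\mathbf g_k$ may be appended in (15) with limit $SZ_{k/2}$.

The proof of Theorem 1 used (2) only to append the column $\mathbf s\,\mathbf b_t$. In the expansion (13) of $\mathbf b_t$, the odd coefficients tend to zero by (17). It is therefore enough to prove, given the conclusions for all iterations $j<t$, that

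$$\|\mathbf s\,\mathbf f_k\|_N=O(1)\quad\text{for odd }k<2t.\tag{23}$$

If $X\sim\mathcal{CN}(0,1)$, then (8) gives $\mathbf x_{B\to A,t}=\mathbf 0$. In that case $\mathbf b_t$ is a multiple of $\mathbf f_0$ and (23) is not needed, so we exclude this prior.

Let $\rho_k$ be the $\|\cdot\|_N$-norm of the $k$th Gram–Schmidt residual. We have

$$\rho_{2j+1}\mathbf f_{2j+1}=\mathbf m_j-\sum_{i\le2j}\mathbf f_i\langle\mathbf f_i,\mathbf m_j\rangle,\qquad \|\mathbf s\,\mathbf m_j\|_N\le C\bigl(\|\mathbf s\,\mathbf b_j\|_N+\|\tilde{\mathbf w}\|_N\bigr),$$

where the bound comes from (9). Thus (23) follows by induction on $k$ once $\liminf\rho_k>0$ for all $k<2t$.

To prove this, take any subsequence along which the coefficient vectors of all iterations $j<t$ converge. Denote the limit variables of iteration $j$ by $B_j,L_j,H_j,Q_{j+1}$, and let $Q_0=-X$. By (13), $B_j$ and $H_j$ are linear combinations of $Z_0,\dots,Z_j$. The coefficients of $Z_j$ are $\lim\rho_{2j}$ and $\lim\rho_{2j+1}$, respectively.

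By (17), $\langle\mathbf h_i,\mathbf q_j\rangle\to0$ for $i,j<t$. The limiting Gram matrix of the errors therefore splits into that of the $Q_j$ and that of the $L_j$. As long as the earlier residuals have positive limits, the next one does too, provided that the new variable is outside the span of its predecessors in the same family. Starting from $\lim\rho_0=1$, we alternate two steps.

- Suppose $\lim\rho_{2j}>0$. Then $L_j=(1-\bar\gamma S^2/\Xi)B_j+\bar\gamma SW/\Xi$ depends on $Z_j$, because $S$ is not constant. The variables $L_0,\dots,L_{j-1}$ do not. Hence $\lim\rho_{2j+1}>0$.
- Suppose $\lim\rho_{2j+1}>0$. Write $Q_{j+1}=F(X+H_j)-X$, where $F(u)=v'\{\eta(u,\tau)/\varepsilon-u/\tau\}$ is continuous. If $F$ is not constant, then $Q_{j+1}$ depends on $Z_j$, whereas $Q_0,\dots,Q_j$ do not. Hence $\lim\rho_{2j+2}>0$.

A classical argument rules out a constant $F$. If $p$ is the density of $X+H_j$, differentiation under the integral gives Tweedie's formula $\eta(u,\tau)=u+\tau\,\partial\log p(u)/\partial u^*$. A constant $F$ would make $p$ a circular Gaussian density. Dividing characteristic functions would then give $X\sim\mathcal{CN}(0,1)$, which was excluded. This proves (23) and the almost sure statement.

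Without the growth condition, Assumption 2 still gives $\|\mathbf A\|^2=o(N)$ by uniform integrability. Then (22) holds in probability, and so almost surely along a further subsequence of any given subsequence. The argument above applies along it, which proves (16) in probability. □

**Remark 1:** Quadratic forms are evaluated in [3] under a second-moment condition on the spectrum. That condition implies $\|\mathbf A\|^2=O(\sqrt N)$, which is within the range of Theorem 2. Under Assumptions 1 and 2, the only case for which we claim no consistency is $S\equiv1$ together with unbounded $\|\mathbf A\|$. There $\mathbf m_t\approx\tilde{\mathbf w}$ in every iteration, so the argument of [3], which needs asymptotically linearly independent errors, does not apply either.

## References

[1] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol.5, pp.2020–2033, 2017.

[2] S. Rangan, P. Schniter, and A.K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol.65, no.10, pp.6664–6684, 2019.

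[3] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, vol.66, no.1, pp.368–386, 2020.

[4] Y. Oba and K. Takeuchi, "Finite-size correction of expectation-propagation detection," *IEICE Trans. Fundamentals*, vol.E105-A, no.1, pp.77–81, 2022.

[5] Y.M. Lu, "Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles," arXiv:2101.07464, 2021.

[6] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol.325, pp.333–366, 2014.

[7] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol.57, no.2, pp.764–785, 2011.

[8] B. Çakmak, H. Yan, A. Fengler, G. Caire, and L. Liu, "An orthogonal approximate message passing framework for multiuser communications," arXiv:2606.26777, 2026.

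[9] G. Li and Y. Wei, "A non-asymptotic framework for approximate message passing in spiked models," arXiv:2208.03313, 2022.

[10] G. Reeves, "Dimension-free bounds for generalized first-order methods via Gaussian coupling," arXiv preprint, 2025.

[11] A.K. Fletcher, M. Sahraee-Ardakan, P. Schniter, and S. Rangan, "Rigorous dynamics and consistent estimation in arbitrarily conditioned linear systems," arXiv:1706.06054, 2017.

[12] Z. Fan, "Approximate message passing algorithms for rotationally invariant matrices," *Ann. Statist.*, vol.50, no.1, pp.197–224, 2022.

[13] A. Dytso, H.V. Poor, and S. Shamai, "A general derivative identity for the conditional mean estimator in Gaussian noise and some applications," arXiv:2104.01883, 2021.

[14] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
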